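\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\def\x{\mathbf{x}}
\def\a{\mathbf{a}}
\def\X{\mathbf{X}}
\def\A{\mathbf{A}}
\def\B{\mathbf{B}}
\def\K{\mathbf{K}}
\def\M{\mathbf{M}}
\def\T{\mathbf{T}}
\def\R{\mathbb{R}}
\def\St{\mathcal{S}}
\def\os{\underline{\sigma}}
\def\tk{\tilde{\kappa}}
\DeclareMathOperator{\sech}{sech}

\title[The price of variance ambiguity]{Variance ambiguity can force exponential order in the Stokes hierarchy for Gaussian chance-constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lasserre and Weisser approximate the feasible set of a distributionally robust chance-constraint from inside, by a hierarchy of semidefinite programs accelerated with Stokes constraints. We show that ambiguity alone can change the order needed by this accelerated hierarchy from polynomial to exponential in the number $n$ of variables.

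The example is one linear constraint ${\rm Prob}[Lx_1<\omega]>1-\varepsilon$ on the unit ball, with scalar Gaussian-mixture noise. Its feasible set is a cap $\{x_1<-\tau\}$, of exponentially small volume as $n\to\infty$. If the variance is known, every order $d\geq n^{10}$ recovers almost all of the cap. If the variance may be smaller, by any fixed amount, the cap is unchanged. However, the recovered fraction then tends to $0$ for $(\log n)^{10}\leq d\leq d_*^{1-\eta}$, and to $1$ for $d\geq d_*^{1+\eta}$, where $d_*=(1-\tau^2)^{-n/6}$ and $\eta>0$ is fixed. This holds for every fixed $\varepsilon\leq0.15$. It also holds for a quasi-polynomially small $\varepsilon$, for which all lower orders fail as well.
\end{abstract}
\maketitle

\section{Introduction}

\subsection*{Motivation}
Let $\X\subset\R^n$ be compact, with normalized Lebesgue measure $\lambda$. Let $f(\x,\omega)$ be a polynomial, and suppose that the law of the noise $\omega$ is an unknown mixture of measures $(\mu_\a)_{\a\in\A}$. The decisions which satisfy $f>0$ with probability larger than $1-\varepsilon$ under every mixture form the set
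\[\X^*_\varepsilon=\{\x\in\X:\kappa(\x)<\varepsilon\},\qquad
\kappa(\x):=\max_{\a\in\A}\mu_\a(\{\omega:f(\x,\omega)\leq0\}).\]
At step $d$ of their hierarchy, Lasserre and Weisser \cite{LW} compute a polynomial $w_d\geq\kappa$ of degree $2d$, by minimizing $\int w\,d\lambda$ subject to sum-of-squares (SOS) certificates. They prove that $\X^d_\varepsilon=\{\x\in\X:w_d(\x)<\varepsilon\}$ converges to $\X^*_\varepsilon$ in volume. They also add Stokes constraints, which turn out to be decisive in their experiments. This extends to ambiguous noise what Lasserre \cite{L17} had done for a single law. We ask whether the extension preserves, even roughly, the order needed to recover the feasible set.

The scheme descends from the volume hierarchy of Henrion et al. \cite{HLS}. For the latter, Tacchi et al. \cite{TLH} explained how Stokes constraints remove the Gibbs phenomenon. Korda and Henrion \cite{KH} and Schlosser et al. \cite{STL} proved convergence rates. See also Henrion and Lasserre \cite{HL} for quasi-homogeneous sets, and Gribling et al. \cite{GKK} for a related hierarchy with Gaussian measure. These works deal with one known reference measure. Lower bounds in polynomial optimization, such as those of Stengle \cite{Ste} and of Baldi and Slot \cite{BS}, come from a weakness of the certificates; see the survey \cite{survey}. The obstruction found here has another source, since in our example the certificates are essentially lossless.

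\subsection*{The uncertainty framework}
Fix $\tau\in(0,1)$, $\bar a\geq0$ and $\os\in(0,1]$. For $n$ large and $1\leq L\leq n^{1/20}$, consider
\begin{equation}\label{instance}
\begin{array}{c}
\X=\{\x\in\R^n:\Vert\x\Vert\leq1\},\qquad f(\x,\omega)=\omega-Lx_1,\qquad\varepsilon=\Phi(-L\tau),\\[2pt]
\mu_\a=\mathcal N(a,\sigma^2),\qquad\a=(a,\sigma)\in\A=[0,\bar a]\times[\os,1],
\end{array}
\end{equation}
where $\Phi$ is the standard normal distribution function. With $n=L=1$, and up to a shift of the means, this is the first numerical example of \cite{LW}. One has
\[\kappa(\x)=\max\{\Phi(Lx_1),\Phi(Lx_1/\os)\},\qquad\X^*_\varepsilon=\{\x\in\X:x_1<-\tau\}.\]
So the feasible set does {\em not} depend on $\A$. On a whole neighborhood of it the worst-case law is $\mathcal N(0,1)$. Every fixed $\varepsilon\leq0.15$ is obtained with a constant $L$.

\subsection*{Contribution}
Put
\[\gamma_d:=\lambda(\X^d_\varepsilon)/\lambda(\X^*_\varepsilon),\qquad d_*:=(1-\tau^2)^{-n/6}.\]
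For the hierarchy with Stokes constraints, any choice of optimal solutions, any fixed $\eta>0$, and $n\to\infty$, we prove the following (Theorem \ref{main} and Corollary \ref{union}).

(i) If the variance is known ($\os=1$), then $\gamma_d\geq1-e^{-n}$ for all $d\geq n^{10}$.

(ii) If $\os<1$, however close to $1$, then $\gamma_d\to0$ uniformly for $(\log n)^{10}\leq d\leq d_*^{1-\eta}$. The base $(1-\tau^2)^{-1/6}$ of this exponential can be arbitrarily large.

(iii) The exponent is exact: $\gamma_d\to1$ uniformly for $d\geq d_*^{1+\eta}$.

(iv) If $\os<1$ and $L=(\log n)^6$, so that $\varepsilon=\exp(-\Theta(\log^{12}n))$, then {\em every} order $d\leq d_*^{1-\eta}$ fails. Even the union of all the sets $\X^d_\varepsilon$ with $d\leq\sqrt{d_*}$ contains a vanishing fraction of $\X^*_\varepsilon$.

Statement (ii) remains true for every tighter scheme that minimizes $\int w\,d\lambda$ over majorants of $\kappa$ of degree $2d$. So neither more valid constraints nor stronger certificates can repair it.

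\subsection*{Methodology}
When $\os<1$ the worst-case variance switches on the equator $x_1=0$, far from the feasible set, and $\kappa$ has a kink there. For large $d$, the best $L_1$ majorant resolves this kink at the cost of oscillations of size about $d^{-3}(1-x_1^2)^{-n/2}$ elsewhere. To transfer this fact to the semidefinite program we must certify that majorant {\em without losing a single degree}, which general effective Positivstellens\"atze do not provide. We do it with a $2\times2$ matrix inequality between two interpolants of the kink.

Several ingredients are classical. The duality between one-sided approximation and quadrature is described by Bojanic and DeVore \cite{BD}. The interpolation formula (\ref{PI}) is of the type used by Bernstein \cite{Ber} for $|s|$; see Carneiro and Littmann \cite{CL} for weighted band-limited analogues. Band-limited smoothing followed by Taylor expansion, used in Lemma \ref{mimic}, appears in Diakonikolas et al. \cite{DKN}. It is well known that a singularity can affect an approximation far away, for best uniform approximation \cite{ST} and for multiple Fourier expansions \cite{Pin}. On an interval, by contrast, best $L_1$ approximation tends to localize the error \cite{NT}.

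\subsection*{Pros and cons}
The example is linear, has scalar noise, and uses the main ambiguity set of \cite{LW}. The result concerns the semidefinite program itself, and also covers its nearly optimal solutions.

On the other hand, the error is measured relative to a set of exponentially small volume, and the absolute gap of the program is small (Theorem \ref{tight}). For fixed $\varepsilon$ we say nothing about orders below $(\log n)^{10}$. We do not treat the hierarchy without Stokes constraints. The statements are asymptotic in $n$, and the exponents $6$, $10$ and $1/9$ below are not optimized.

\section{Notation, definitions and preliminaries}

\subsection{The hierarchy}
Write $s:=x_1$, $g:=Ls$ and $\varphi:=\Phi'$. Let $\K:=\{(\x,\omega)\in\X\times\R:f\leq0\}$, with sections $\K_\x=(-\infty,g]$. The sets $\X$, $\A$ and $\K$ are described by the generators
\[1-\Vert\x\Vert^2,\qquad a(\bar a-a),\qquad(\sigma-\os)(1-\sigma),\qquad -f.\]
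A parameter whose interval is a point is treated as a constant. Redundant generators may be added without affecting the proofs. The cone $Q_d(\cdot)$ consists of the sums of terms of degree at most $2d$, each an SOS multiplied by $1$ or by a generator of the indicated set. In $Q_d(\A)$ the SOS may also depend on $g$. Put
\[\T h:=\int h\,d\mu_\a(\omega),\qquad\St v:=\sigma^2\partial_\omega(fv)-(\omega-a)fv.\]
The Stokes polynomials of \cite[\S4.3]{LW} are the $\St v$ with $v\in\R[\x,\omega,\a]$. They have zero $\mu_\a$-integral over $\K_\x$ and over $\R$. Step $d$ of the dual hierarchy of \cite[\S4.3]{LW} is
\begin{equation}\label{sdp}
\begin{array}{rl}
\rho_d=\displaystyle\inf_{w,h,\theta,v}&\displaystyle\int_\X w(\x)\,d\lambda\\
\mbox{s.t.}&h+\theta+\St v-1\in Q_d(\K\times\A),\quad w-\T h-\theta\in Q_d(\X\times\A),\\
&h\in Q_d(\X\times\R),\quad\theta\in Q_d(\X\times\A),\quad\deg w,\ \deg\St v\leq2d.
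\end{array}
\end{equation}
For a feasible point and fixed $(\x,\a)\in\X\times\A$, the polynomial $\omega\mapsto h+\theta$ is nonnegative, and
\begin{equation}\label{weak}
w(\x)\geq\int_\R(h+\theta)\,d\mu_\a,\qquad\int_{\K_\x}(h+\theta)\,d\mu_\a\geq\mu_\a(\K_\x).
\end{equation}
Hence $w\geq\kappa$ on $\X$, and $\rho_d\geq\rho:=\int\kappa\,d\lambda$. From now on $w_d$ is any feasible $w$ with $\int w\,d\lambda\leq\rho_d+\exp(-d^{1/9})$. This includes all optimal solutions.

\subsection{Conventions}
Positive constants $c,C$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $\tau,\bar a,\os$. We take $n$ large in terms of these data. Except in Theorem \ref{main}(iv) and Corollary \ref{union}, we assume that $d\geq(\log n)^{10}$. Limits are taken as $n\to\infty$, uniformly in $d$ and $L$. Put
\[k:=2\lfloor d^{1/9}/4\rfloor,\qquad r:=c_0\sqrt k,\qquad\B:=[-r,r]\times\A,\]
where the small constant $c_0\leq\os/10$ is fixed in \S\ref{proof-stokes}. Then $k$ is even and $512k^9\leq d$. The letter $\delta$ denotes a quantity $e^{-ck}$, where $c$ may change at each occurrence. Since $k/\log(nd)\to\infty$, it absorbs every fixed power of $n$ and $d$.

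The law $\nu$ of $s$ under $\lambda$ has density $c_n(1-s^2)^{(n-1)/2}$, with $c_n\asymp\sqrt n$. Let $\lambda^*$ be $\lambda$ conditioned on $\X^*_\varepsilon$, and define $\tau'\in(\tau,1)$ by $1-\tau'^2=(1-\tau^2)^2$. Under $\lambda^*$ the variables $s$ and $\arcsin s$ have densities at most $Cn$, and
\begin{equation}\label{cap}
\lambda(\X^*_\varepsilon)\asymp n^{-1/2}d_*^{-3},\qquad\lambda^*(|s|\geq\tau')\leq Cn\,d_*^{-3}.
\end{equation}

\subsection{A quadrature rule}
Let
\[(m,\alpha,\varpi):=\begin{cases}(d+1,\ n/2,\ 1)&\mbox{if $d$ is odd,}\\(d,\ n/2+1,\ 1-s^2)&\mbox{if $d$ is even.}\end{cases}\]
Let $q$ be the Gegenbauer polynomial of even degree $m$ and parameter $\alpha$, normalized by $q(0)=1$. Denote its positive zeros by $s_1<s_2<\cdots$, and put
\[\Pi:=\varpi q^2,\qquad N^2:=m(m+2\alpha)\asymp d(d+n),\qquad E:=q^2+(1-s^2)\,q'^2/N^2.\]
Then $\deg\Pi=2d+2$ and $N^2\geq dn$. The zeros of $\Pi$ are the nodes of the Gauss rule ($d$ odd) or the Lobatto rule ($d$ even) for $\nu$. In both cases the rule has positive weights and is exact up to degree $2d+1$.

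\begin{lem}\label{gegen}
(a) $q(z/N)\to\cos z$ locally uniformly on $\mathbb C$, and $\sum_j(Ns_j)^{-2}=1/2$.

(b) $E$ is nondecreasing on $[0,1]$, and $E(s)\asymp(1-s^2)^{-\alpha}$ if $2\alpha|s|\leq N\sqrt{1-s^2}$.

(c) $s_j\leq4j/N$ for $j\leq\sqrt d$, and $|q(s)|\leq C$ for $|s|\leq\sqrt d/N$.

(d) The function $t\mapsto\Pi(\sin t)$ has $2d+2$ distinct zeros on $\R/2\pi\mathbb Z$. They are double, and their mutual distances are at least $1/N$.
\end{lem}
The proof is in \S\ref{proof-gegen}.

\subsection{A polynomial model of $\kappa$}
The next lemma allows us to work on $|g|\leq r$, even when $L>r$.

\begin{lem}\label{small}
(a) If $p\in\R[g]$ has degree at most $20k^9$, then $\int|p|\,d\lambda\leq2\max_{[-r,r]}|p|$.

(b) Let $p\in\R[g,\a]$ have degree at most $j\leq d$, with $|p|\leq\delta$ on $\B$. There is a nonnegative $p^\sharp\in\R[g]$ of degree at most $2j$, with $p^\sharp\leq\delta$ on $[-r,r]$, such that $p^\sharp\pm p\in Q_j(\A)$.
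\end{lem}
The proof is in \S\ref{proof-small}.

Let $\Phi_k$ be the Taylor polynomial of $\Phi$ at $0$ of degree $2k+1$. Since $k$ is even, $\Phi_k'\geq\varphi>0$ on $\R$. Define
\[G:=\tfrac12\big(\Phi_k(g/\os)+\Phi_k(g)\big),\quad D:=\tfrac12\big(\Phi_k(g/\os)-\Phi_k(g)\big),\quad\tk:=G+|D|.\]
From $|\Phi(z)-\Phi_k(z)|\leq|z|^{2k+3}/(k+1)!$ and Lemma \ref{small}(a),
\begin{equation}\label{model}
|\kappa-\tk|\leq b_0:=e^{-k}\big(1+(g/r)^{2k+4}\big)\ \mbox{ on }\X,\qquad\int b_0\,d\lambda\leq\delta.
\end{equation}
Moreover $D=s\,u(s)$, where $u(s)=\frac L2\int_1^{1/\os}\Phi_k'(\beta Ls)\,d\beta$ is an even polynomial of degree $2k$. If $\os<1$, then $u>0$ on $\R$ and $u(0)\asymp L$. In that case, since $L^2/(\os N)^2\leq1/d$,
\begin{equation}\label{ubound}
1\leq u(iy/N)/u(0)\leq\min\{e^{y^2/d},(1+y^2/d)^k\},\qquad y\in\R.
\end{equation}

\section{An ideal approximation problem}

In this section $\os<1$. We disregard certificates and study all polynomial majorants of $\kappa$ of degree $2d$.

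\subsection{Two interpolants of the kink}
Let $J:=4k^4$, and factor $q=q_0q_1$ with
\[q_0:=\prod_{j\leq J}(1-s^2/s_j^2),\qquad q_1:=\prod_{j>J}(1-s^2/s_j^2).\]
The polynomial $\Pi_1:=\varpi^2q\,q_1$ vanishes at every node, and $\deg\Pi_1\leq2d+4-2J$. For $\Psi\in\{\Pi,\Pi_1\}$ and real $s$, define
\begin{equation}\label{PI}
I_\Psi(s):=\frac1\pi\int_\R\frac{y^2\,u(iy)}{(y^2+s^2)\,\Psi(iy)}\,dy>0,\qquad P_\Psi:=|D|+\Psi I_\Psi.
\end{equation}
Using $|s|=\frac1\pi\int s^2(y^2+s^2)^{-1}dy$, we get
\[P_\Psi(s)=\frac1\pi\int_\R\frac{s^2u(s)\Psi(iy)+y^2u(iy)\Psi(s)}{(s^2+y^2)\,\Psi(iy)}\,dy.\]
The numerator is a polynomial in $s^2$ which vanishes at $s^2=-y^2$. Hence $P_\Psi$ is a polynomial of degree at most $\deg\Psi-2$. Put
\[P:=P_\Pi,\qquad R:=P_{\Pi_1},\qquad W:=G+P,\qquad\Delta:=W-\tk=\Pi I_\Pi.\]
Then $\deg W\leq2d$ and $\deg R\leq2d+2-2J$. The error $\Delta$ is nonnegative on $[-1,1]$ and vanishes at the nodes.

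\begin{lem}\label{limit}
Let $j_\Psi(z):=N\,I_\Psi(z/N)/u(0)$ and
\[j_l(z):=\frac1\pi\int_\R\frac{y^2}{y^2+z^2}\sech^ly\,dy,\qquad l=1,2.\]
Then $q_1(z/N)\to1$ locally uniformly on $\mathbb C$. Moreover $j_\Pi/j_2\to1$ and $j_{\Pi_1}/j_1\to1$ uniformly on $\R$. In particular
\begin{equation}\label{size}
I_\Pi(s)\asymp I_{\Pi_1}(s)\asymp\frac{L}{N(1+N^2s^2)},\qquad s\in\R.
\end{equation}
\end{lem}
\begin{proof}
By Lemma \ref{gegen}(a) and Hurwitz's theorem, $Ns_j\to(j-\frac12)\pi$ for each $j$. The inverse squares of these limits also sum to $1/2$. As $J\to\infty$, it follows that $\sum_{j>J}(Ns_j)^{-2}\to0$, which is the first assertion.

With (\ref{ubound}), the weight $u(iy/N)/(u(0)\Psi(iy/N))$ therefore tends to $\sech^2y$ for $\Psi=\Pi$, and to $\sech y$ for $\Psi=\Pi_1$. It is at most $C(1+y^2)^{-2}$, because by Lemma \ref{gegen}(c)
\[\Psi(iy/N)\geq q(iy/N)\geq\prod_{j\leq k+2}\Big(1+\frac{y^2}{16j^2}\Big)\geq c\,(1+y^2)^2(1+y^2/d)^k.\]
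Now $(1+z^2)y^2/(y^2+z^2)\leq1+y^2$. So by dominated convergence $(1+z^2)j_\Psi(z)$ converges uniformly on $\R$. Finally, $(1+z^2)j_l(z)\asymp1$.
\end{proof}

\subsection{Nearly optimal majorants}
A nearly optimal majorant may depend on all $n$ variables. It must nevertheless reproduce the oscillations of $W$, even on the exponentially small set $\X^*_\varepsilon$.

\begin{prop}\label{stable}
Let $w\in\R[\x]$ have degree at most $2d$, with $w\geq\kappa$ on $\X$. Then $\int w\,d\lambda\geq\int W\,d\lambda-\delta$. If moreover $\int w\,d\lambda\leq\int W\,d\lambda+\delta$, then outside a set of $\lambda^*$-measure at most $\delta$,
\begin{equation}\label{sandwich}
\tfrac12\Delta-2b_0\leq w-\kappa\leq\tfrac32\Delta.
\end{equation}
\end{prop}
The proof is in \S\ref{proof-stable}.

\section{The hierarchy of semidefinite relaxations}

\subsection{Certificates without loss of degree}
The first lemma eliminates the noise at low degree. It is the only place where the Stokes constraints are needed. The polynomial $h$ is not allowed to depend on $\a$.

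\begin{lem}\label{stokes}
There are polynomials $h,v,\ell,b_1,b_2$ such that
\begin{gather*}
h+\St v-1\in Q_d(\K\times\A),\qquad G+\ell D+b_2-\T h\in Q_d(\A),\\
1+b_1-\ell^2\in Q_{2k^4+2}(\A).
\end{gather*}
Here $h\in\R[g,\omega]$ is an SOS, $\deg h$ and $\deg\St v$ are at most $7k^9$, and $\ell\in\R[g,\sigma]$ has degree at most $k^4$. The polynomials $b_1,b_2\in\R[g]$ are nonnegative on $\R$ and at most $\delta$ on $[-r,r]$. Their degrees are at most $4k^4+4$ and $14k^9$.
\end{lem}
The proof is in \S\ref{proof-stokes}.

It remains to certify $P\geq\ell D$. The obvious certificate $\frac12\sum_\pm(1\pm\ell)(P\mp D)$ is not available, since $P$ already has degree $2d$. The interpolant $R$, whose degree is lower, provides a substitute.

\begin{lem}\label{key}
Let $\os<1$. Then $R\geq0$ on $\R$, and $R^2+D^2\leq2RP$ on $[-1,1]$.
\end{lem}
The proof is in \S\ref{proof-key}.

\begin{thm}\label{tight}
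Consider (\ref{instance}) with $n$ large, $1\leq L\leq n^{1/20}$ and $d\geq(\log n)^{10}$. If $\os=1$, then $\rho_d-\rho\leq\exp(-cd^{1/9})$. If $\os<1$, then
\[\Big|\rho_d-\int W\,d\lambda\Big|\leq\exp(-cd^{1/9})\qquad\mbox{and}\qquad\rho_d-\rho\asymp\frac{L\sqrt n}{d\,(d+n)}.\]
\end{thm}
\begin{proof}
Take $h,v$ from Lemma \ref{stokes}, and $\theta=0$. If $\os=1$ then $D=0$, so $w=G+b_2$ is feasible. The claim then follows from (\ref{model}) and Lemma \ref{small}(a).

Let $\os<1$ and $w:=W+\frac12b_1R+b_2$, which has degree at most $2d$. Then
\[w-\T h=(1,\ell)\,\M\,(1,\ell)^T+\tfrac12(1+b_1-\ell^2)R+(G+\ell D+b_2-\T h),\]
where
\[\M(s):=\frac12\begin{pmatrix}2P-R&-D\\-D&R\end{pmatrix}.\]
The polynomial $R$ is univariate and nonnegative, hence an SOS, of degree at most $2d+2-8k^4$. So the last two terms belong to $Q_d(\A)$.

On $[-1,1]$ the matrix $\M$ has nonnegative trace and, by Lemma \ref{key}, nonnegative determinant. We use the matrix Markov--Luk\'acs theorem \cite{DS}: a real symmetric matrix polynomial of degree at most $2d$ which is positive semidefinite on $[-1,1]$ equals $U_0U_0^T+(1-s^2)U_1U_1^T$, for real matrix polynomials with $\deg U_i\leq d-i$.

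Apply it to ${\rm diag}(1,s^{j})\,\M\,{\rm diag}(1,s^{j})$ with $j=k^4$. The lower right entry vanishes to order at least $2j$ at $0$, so the second rows of $U_0$ and $U_1$ are divisible by $s^j$. Dividing them gives a representation of $\M$ in which the second row of $U_i$ has degree at most $d-i-k^4$. Then $\deg((1,\ell)U_i)\leq d-i$. As $1-s^2=(1-\Vert\x\Vert^2)+\sum_{i\geq2}x_i^2$, the first term belongs to $Q_d(\X\times\A)$. Thus $w$ is feasible.

At the nodes, $R=|D|\leq1+D^2$. The quadrature rule and Lemma \ref{small}(a) give $\int b_1R\,d\nu\leq\int b_1(1+D^2)\,d\nu\leq\delta$. Hence $\rho_d\leq\int W\,d\lambda+\delta$. The opposite inequality is in Proposition \ref{stable}.

By (\ref{model}) it remains to show that $\int\Delta\,d\nu\asymp L\sqrt n/N^2$. The interval $|s|\leq1/N$ gives the lower bound, by (\ref{size}) and Lemma \ref{gegen}(a). For the upper bound, (\ref{size}) gives $\Delta\leq CLN^{-3}\,\Pi/(s-s_1)^2$. If $\nu_1$ is the weight of the node $s_1$, then
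\[\int\frac{\Pi}{(s-s_1)^2}\,d\nu\leq\nu_1\,q'(s_1)^2\leq CN^2\nu_1.\]
Finally $\nu_1\leq\nu([-s_1,s_2])\leq C\sqrt n/N$, by the Chebyshev--Markov--Stieltjes inequalities \cite{KN}.
\end{proof}

\subsection{The order needed to recover the feasible set}

\begin{thm}\label{main}
Fix $\tau\in(0,1)$, $\bar a\geq0$ and $\os\in(0,1]$. Consider the hierarchy (\ref{sdp}) for the instance (\ref{instance}), with $n$ large and $1\leq L\leq n^{1/20}$.

(i) If $\os=1$ and $d\geq n^{10}$, then $\gamma_d\geq1-e^{-n}$.

(ii) If $\os<1$ and $d\geq(\log n)^{10}$, then
\[\gamma_d\leq Cn\,(d/d_*)^{3/2}+\exp(-cd^{1/9}).\]

(iii) If $\os<1$ and $\eta>0$ is fixed, then $\gamma_d\to1$ as $n\to\infty$, uniformly for $d\geq d_*^{1+\eta}$.

(iv) If $L\geq(\log n)^6$ and $d\leq(\log n)^{10}$, then $\gamma_d\leq e^{-cn}$.
\end{thm}
\begin{proof}
On $\X^*_\varepsilon$ one has $\varepsilon-\kappa\geq ce^{-L^2}(|s|-\tau)$. Hence, for every $\beta>0$,
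\begin{equation}\label{lost}
1-\gamma_d\leq Cn\beta+\lambda^*\big(w_d-\kappa\geq ce^{-L^2}\beta\big).
\end{equation}

(i) By Theorem \ref{tight}, $\int(w_d-\kappa)\,d\lambda\leq\exp(-cn^{10/9})$. Apply Markov's inequality and (\ref{cap}) in (\ref{lost}), with $\beta=e^{-2n}$.

(ii) By Theorem \ref{tight}, Proposition \ref{stable} applies to $w_d$. Discard its exceptional set and the set $|s|\geq\tau'$. Their total $\lambda^*$-measure is at most $\delta+Cnd_*^{-3}$.

Let $\x$ be a remaining point of $\X^d_\varepsilon$, and put $\Lambda:=1+\max_\X b_0$. By (\ref{sandwich}), $\Delta(s)\leq4\Lambda$. Since $I_\Pi\geq cN^{-3}$ and $\varpi(s)\geq c$, Lemma \ref{gegen}(b) gives
\[q(s)^2\leq CN^3\Lambda\leq\beta^2E(s),\qquad\mbox{where }\beta^2:=CN^3\Lambda/E(\tau).\]
If $\beta\leq1/2$, this forces $|q'(s)/q(s)|\geq N/(2\beta)$. Boole's identity \cite{Boo} says that, as $q$ has degree $m$ and only real zeros, the set $\{|q'/q|\geq M\}$ has length $2m/M$. So $s$ lies in a set of length at most $4\beta$. Therefore
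\[\gamma_d\leq Cn\beta+Cnd_*^{-3}+\delta,\]
and this is trivially true if $\beta>1/2$. It remains to bound $\beta$. Let $C_1$ be a large constant.

If $d\geq C_1n$, then $L\leq r$, so $\Lambda\leq2$. Also $N\asymp d$, and $E(\tau)\asymp d_*^3$ by Lemma \ref{gegen}(b). Thus $\beta\leq C(d/d_*)^{3/2}$.

If $d<C_1n$, Lemma \ref{gegen}(b) applies at a point $c\sqrt{d/n}\leq\tau$, and monotonicity gives $E(\tau)\geq ce^{cd}$. Moreover $\log(N^3\Lambda)\leq Ck\log n=o(d)$. Thus $n\beta\leq e^{-cd}$.

(iii) Discard the same sets. For $\tau\leq|s|\leq\tau'$, (\ref{size}) and Lemma \ref{gegen}(b) give $\Delta\leq CLd^{-3}(1-s^2)^{-n/2}$. So by (\ref{sandwich}) and (\ref{cap}), the $\lambda^*$-integral of $w_d-\kappa$ over the remaining set is at most $CLn(d_*/d)^3$. Taking $\beta=d_*^{-\eta}$ in (\ref{lost}),
\[1-\gamma_d\leq\delta+Cnd_*^{-3}+Cnd_*^{-\eta}+CLn\,e^{L^2}d_*^{-2\eta}\to0.\]

(iv) Let $\x\in\X^d_\varepsilon$ and $\a=(0,1)$, so that $\mu_\a(\K_\x)=\kappa(\x)$. The polynomial $H=h+\theta$ in (\ref{weak}) is a sum of squares of polynomials $p(\omega)$ of degree at most $d$. Gaussian hypercontractivity \cite{Nel} gives $\Vert p\Vert_4\leq3^{d/2}\Vert p\Vert_2$ under $\mu_\a$, whence $\Vert H\Vert_2\leq3^d\Vert H\Vert_1$. By (\ref{weak}) and Cauchy--Schwarz,
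\[\kappa(\x)\leq\int_{\K_\x}H\,d\mu_\a\leq\kappa(\x)^{1/2}\,3^d\,w_d(\x).\]
Since $\log(1/\varepsilon)\sim L^2\tau^2/2$ and $d=o(L^2)$, we get $\kappa(\x)<9^d\varepsilon^2\leq\varepsilon^{3/2}\leq\Phi(-1.1L\tau)$. So $\X^d_\varepsilon\subset\{s<-1.1\tau\}$, a set of $\lambda^*$-measure at most $e^{-cn}$.
\end{proof}

Keeping the best certificate found so far at each point does not remove the obstruction. Indeed, summing (ii) and (iv) over $d$ gives the following.

\begin{cor}\label{union}
If $\os<1$ and $(\log n)^6\leq L\leq n^{1/20}$, then
\[\lambda\Big(\bigcup_{1\leq d\leq\sqrt{d_*}}\X^d_\varepsilon\Big)\Big/\lambda(\X^*_\varepsilon)\to0\qquad\mbox{as }n\to\infty.\]
\end{cor}

\begin{rem}
The proof of (ii) uses only that $\deg w_d\leq2d$, that $w_d\geq\kappa$ on $\X$, and that $\int w_d\,d\lambda\leq\rho_d+\exp(-d^{1/9})$. It thus applies to every valid scheme which is at least as tight as (\ref{sdp}), including exact minimization over all majorants of degree $2d$.
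\end{rem}

\section{Conclusion}
For the linear Gaussian chance-constraint (\ref{instance}) with known variance, the Stokes hierarchy recovers the feasible set from a polynomial order on. Adding laws that are never the worst case near that set moves this order to $\lambda(\X^*_\varepsilon)^{-1/3+o(1)}$. A guarantee on relative volume which is polynomial in $n$ and valid at all larger orders therefore requires changing the objective, the domain $\X$, or the class of majorants. Whether the lowest orders also fail when $\varepsilon$ is fixed remains open.

\section{Appendix}

\subsection{Proof of Lemma \ref{gegen}}\label{proof-gegen}
We use Gegenbauer's equation \cite[\S4.7]{Sze}:
\[(1-s^2)q''-(2\alpha+1)sq'+N^2q=0.\]

(a) For $2j\leq m$, the coefficient of $z^{2j}$ in $q(z/N)$ is
\[\frac{(-1)^j}{(2j)!}\prod_{l=0}^{j-1}\Big(1-\frac{2l(2l+2\alpha)}{N^2}\Big),\]
and the factor of index $l$ lies in $[1-2l/m,1]$. This gives the convergence. The case $j=1$ gives the sum.

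(b) The function $y(t):=q(\sin t)$ satisfies $y''-2\alpha\tan t\,y'+N^2y=0$. So $E(\sin t)=y^2+y'^2/N^2$ has derivative $4\alpha\tan t\,y'^2/N^2\geq0$ on $[0,\pi/2)$. Next, $Y:=y\cos^\alpha t$ satisfies
\[Y''+VY=0,\qquad V:=N^2+\alpha-\alpha(\alpha-1)\tan^2t.\]
Where $0\leq\alpha\tan t\leq N/2$, the function $V$ decreases and stays in $[3N^2/4,2N^2]$. There $F:=Y^2+Y'^2/V$ is nondecreasing and $VF$ is nonincreasing. As $F(0)=1$, we get $1\leq F\leq3$. Finally
\[E(\sin t)\cos^{2\alpha}t=Y^2+(Y'+\alpha Y\tan t)^2/N^2\asymp F.\]

(c) The range just considered contains $0\leq t\leq4\sqrt d/N$, because $N^2\geq2\alpha d$. On this interval $\cos^{-2\alpha}t\leq C$, which bounds $q$. By Sturm's comparison theorem, $Y$ has a zero inside each subinterval of length $4/N$.

(d) The count and the multiplicities are clear. The function $Y$ vanishes at $\pm\pi/2$. Between two consecutive zeros of $Y$ in $[-\pi/2,\pi/2]$ one has $\int Y'^2=\int VY^2\leq2N^2\int Y^2$. By Wirtinger's inequality their distance is at least $\pi/(\sqrt2N)$. Reflection in $\pi/2$ completes the proof.\qed

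\subsection{Proof of Lemma \ref{small}}\label{proof-small}
(a) This is trivial if $L\leq r$. Otherwise $k\leq CL^2$. With $j=10k^9$, Chebyshev's growth bound gives $|p(g)|\leq(1+(2g/r)^{2j})\max_{[-r,r]}|p|$ on $\R$. Since $\int s^{2j}d\nu\leq(2j/n)^j$,
\[\int(2g/r)^{2j}d\lambda\leq\big(8jL^2/(nr^2)\big)^j\leq(CL^{18}/n)^j\leq1.\]

(b) Expand $p$ in the tensor Chebyshev basis of $\B$. There are at most $(j+1)^3$ terms, and each coefficient is at most $8\delta$ in modulus. Write a basis element as $T_i\chi$, where $T_i=T_i(g/r)$ and $\chi$ depends on $\a$. The identity $1-T_l(z)^2=(1-z^2)T_l'(z)^2/l^2$ shows that $1-\chi^2\in Q_j(\A)$. Now
\[1+T_j^2\pm T_i\chi=\tfrac12(T_i\pm\chi)^2+\tfrac12(1-\chi^2)+\big(\tfrac12+T_j^2-\tfrac12T_i^2\big).\]
The last bracket is nonnegative on $\R$ because $i\leq j$, so it is an SOS. Take $p^\sharp:=8(j+1)^3\delta\,(1+T_j^2)$.\qed

\subsection{Proof of Proposition \ref{stable}}\label{proof-stable}
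Let $t\in\R/2\pi\mathbb Z$ have density proportional to $|\cos t|^n$. Let $\xi$ be independent of $t$ and uniform in the unit ball of $\R^{n-1}$. Then $(\sin t,\xi\cos t)$ has law $\lambda$.

Share the weight of each quadrature node equally among its preimages under $\sin$. This gives positive weights $\nu'_j$ at the zeros $t_j$ of $\Pi(\sin t)$. The resulting rule computes $\mathbb E_t$ exactly on trigonometric polynomials of degree at most $2d+1$. Indeed, the part of such a polynomial which is invariant under $t\mapsto\pi-t$ is a polynomial in $\sin t$.

The trigonometric polynomial $p_\xi(t):=(w+b_0-W)(\sin t,\xi\cos t)$ has degree at most $2d$. By (\ref{model}), $p_\xi(t)\geq-\Delta(\sin t)$ for all $t$. So $p_\xi(t_j)\geq0$, and hence $\mathbb E_tp_\xi\geq0$. Averaging over $\xi$ proves the first assertion.

Under the additional hypothesis, Markov's inequality gives $\mathbb E_tp_\xi\leq\delta$ outside a set of $\xi$ of probability $\delta$. Fix such a $\xi$. The function $p_\xi(t)/\Pi(\sin t)$ tends to $0$ as ${\rm Im}\,t\to\pm\infty$, so it equals the sum of its periodic principal parts. Thus, for real $t$ other than the $t_j$,
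\begin{equation}\label{fractions}
\frac{p_\xi(t)}{\Pi(\sin t)}=\sum_j\Big(\frac{A_j}{4\sin^2\frac{t-t_j}2}+\frac{B_j}2\cot\frac{t-t_j}2\Big)\geq-I_\Pi(\sin t)\geq-1.
\end{equation}

We first bound the $A_j$. The trigonometric polynomial $F_j(t):=\Pi(\sin t)/(4\sin^2\frac{t-t_j}2)$ has degree $2d+1$ and vanishes at all nodes except $t_j$. Hence
\[\nu'_jF_j(t_j)=\mathbb E_tF_j\geq\tfrac14\int\Pi\,d\nu\geq c/N,\]
by Lemma \ref{gegen}(a). As $p_\xi(t_j)=A_jF_j(t_j)$, we obtain $A_j\geq0$ and $\sum_jA_j\leq CN\,\mathbb E_tp_\xi\leq\beta^2$, for a number $\beta$ of the form $e^{-ck}$.

Next let $B=|B_j|$ be the largest of the $|B_i|$. Evaluate (\ref{fractions}) at $t_j\pm\beta$, with the sign that makes the term in $B_j$ negative. By Lemma \ref{gegen}(d),
\[-1\leq C-B/(2\beta)+CdNB.\]
Since $dN\beta\to0$, this gives $B\leq C\beta$.

So if $t$ is at distance at least $\sqrt\beta$ from all the $t_j$, then
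\[\frac{|p_\xi(t)|}{\Pi(\sin t)}\leq Cd\sqrt\beta\leq\tfrac12I_\Pi(\sin t),\]
because $I_\Pi\geq cN^{-3}$ on $[-1,1]$. This means $\frac12\Delta\leq w+b_0-\tk\leq\frac32\Delta$, which implies (\ref{sandwich}). After conditioning on $\sin t<-\tau$, the variable $\xi$ is still uniform and $t$ has density at most $Cn$. The excluded pairs $(t,\xi)$ thus have conditional probability at most $\delta+Cnd\sqrt\beta$.\qed

\subsection{Proof of Lemma \ref{stokes}}\label{proof-stokes}
We first build one nonnegative polynomial which all the relevant Gaussians confuse with the indicator of a half-line.

\begin{lem}\label{mimic}
There is $c_1>0$, depending only on $\os$, with the following property. For large $k$ there is a polynomial $h_0\geq0$ on $\R$, of degree $2k^9$, such that
\[\Big|\int_{-\infty}^0(h_0-1)\,\psi\,dz\Big|+\int_0^\infty h_0\,|\psi|\,dz\leq e^{-c_1k}\]
for every entire $\psi$ with $|\psi(z)|\leq e^{2|z|^2/\os^2}$ on $\mathbb C$ and $|\psi(z)|\leq e^{-z^2/5}$ on $\R$.
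\end{lem}
\begin{proof}
Let $M:=\os\sqrt k/8$, $I:=[-M,0]$ and $I':=[-M+k^{-2},-k^{-2}]$. Let $\chi$ be the convolution of $1_{I'}$ with the probability density proportional to $(\sin(k^3z)/(k^3z))^{2k}$. The normalizing factor is $O(k^{7/2})$. For real $z\notin I$ and $z'\in I'$,
\[k^3|z-z'|\geq k(2+|z|)/(M+2)\geq2(2+|z|).\]
So $0\leq\chi\leq1$ on $\R$, and $\chi(z)\leq(2+|z|)^{-2k}$ off $I$. As $\int_\R\chi=M-2k^{-2}$, it follows that $\int_I(1-\chi)\leq3k^{-2}$.

Write $\Vert\cdot\Vert$ for the maximum norm on $I$. For $\deg p\leq k$, the Legendre expansion gives $\int_Ip^2\geq M(k+1)^{-2}\Vert p\Vert^2$. Hence $\int_I\chi p^2\geq3k^{-2}\Vert p\Vert^2$. So there is a polynomial $p_*$ of degree at most $k$ with
\[\int_I\chi\,p_*\,p=\int_I(1-\chi)\,p\qquad\mbox{whenever }\deg p\leq k.\]
The choice $p=p_*$ shows that $\Vert p_*\Vert\leq1$.

Put $H:=\chi\,(1+p_*)$. Then $0\leq H\leq2$ on $I$. Off $I$, Chebyshev's growth bound gives $|1+p_*|\leq2(2+|z|)^k$, so $|H|\leq2^{1-k}$. On $I$, the function $H-1$ is orthogonal to all polynomials of degree at most $k$. By Cauchy's estimate on $|z|=2M$, the function $\psi$ is within $e^{k/8}2^{-k}$ of such a polynomial on $I$. So the required inequality holds for $H$, with $|H|$ in the second integral.

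Finally, $H$ is entire of exponential type at most $2k^4$, and $|H|\leq2$ on $\R$. Let $j:=2k^9$. By Bernstein's inequality, the Taylor polynomial $H_{j-1}$ of degree $j-1$ satisfies $|H-H_{j-1}|\leq2(2k^4z)^j/j!$ on $\R$. Put
\[h_0:=H_{j-1}+2(2k^4z)^j/j!+2^{1-k}\geq0.\]
Then $\int|h_0-H|\,e^{-z^2/5}dz\leq(Ck^4/\sqrt j)^j+C2^{-k}$, which completes the proof.
\end{proof}

In the rest of this subsection, the constant in each factor $e^{Cr^2}$ does not depend on $c_0$. We choose $c_0$ so small that these finitely many factors, multiplied by $e^{-c_1k}$ or $e^{-k/5}$, are of the form $\delta$.

\emph{Step 1: polynomial approximation on $\B$.}
Call a real function on $\B$ {\em tame} if it extends holomorphically to the complex $k^{-2}$-neighborhood of $\B$, with modulus at most $e^{Cr^2}$. That neighborhood contains a product of Bernstein ellipses of parameter $1+ck^{-5/2}$. Truncating the Chebyshev series, we see that a tame function is within $e^{-k}$, on $\B$, of a polynomial of degree at most $k^4$.

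Let $\psi(z):=\sigma^{-1}\varphi((z+g-a)/\sigma)$ be the density of $f$ under $\mu_\a$. Consider
\begin{gather*}
m_i:=\int_0^{\sqrt k}z^i\psi(z)\,dz\quad(i=0,1),\qquad U:=\frac1\sigma\int_0^1\varphi\Big(\frac{g-\beta a}\sigma\Big)d\beta,\\
V(\sigma',\sigma''):=\int_0^1\varphi\Big(\frac{\beta g}{\sigma'}+\frac{(1-\beta)g}{\sigma''}\Big)d\beta\qquad(\sigma',\sigma''\in\{\os,\sigma,1\}).
\end{gather*}
On $\B$ these functions lie between $e^{-Cr^2}$ and $e^{Cr^2}$. The arguments of $\varphi$, and their gradients in $(g,\a)$, are $O(\sqrt k)$. So a complex displacement of size $k^{-2}$ multiplies each integrand, and hence each integral, by $1+O(1/k)$. These functions, their reciprocals and their square roots are therefore tame.

\emph{Step 2: the polynomials $h$ and $v$.}
Let $\zeta$ approximate $(m_0/m_1)^{1/2}$ as in Step 1, and put
\[p:=h_0(f)+\zeta^2f\,h_0(-f)-1,\qquad\deg p\leq3k^9.\]
For $(g,\a)\in\B$, Lemma \ref{mimic} applies to $\psi(z)$ and to $z\psi(-z)$, after division by $e^{Cr^2}$. It gives
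\[\int_{f\leq0}p\,d\mu_\a=O(\delta),\qquad\int_{f>0}p\,d\mu_\a=\zeta^2m_1-m_0+O(\delta)=O(\delta).\]
The polynomial $\St(\omega^j)$ has total degree $j+2$, and its coefficient of $\omega^{j+2}$ is $-1$. Successive division therefore gives
\[p+\St v=p_0+p_1\omega,\qquad p_0,p_1\in\R[g,\a],\]
with all degrees at most $3k^9$. Integrate this identity over $\R$ and over $\{f\leq0\}$. With $z:=(g-a)/\sigma$, we find on $\B$
\[p_0+ap_1=O(\delta),\qquad(p_0+ap_1)\,\Phi(z)-\sigma\varphi(z)\,p_1=O(\delta).\]
As $\varphi(z)\geq e^{-Cr^2}$, both $|p_0|$ and $|p_1|$ are at most $\delta$ on $\B$. With Lemma \ref{small}(b), define the SOS polynomial
\[h:=h_0(f)+p_0^\sharp+\tfrac12p_1^\sharp\,(1+\omega^2),\qquad\deg h\leq7k^9.\]
Then
\[h+\St v-1=-f\,\zeta^2h_0(-f)+(p_0^\sharp+p_0)+\tfrac14\sum_\pm(p_1^\sharp\pm p_1)(1\pm\omega)^2,\]
which belongs to $Q_d(\K\times\A)$. By Lemma \ref{mimic} again, $\T h=\Phi((g-a)/\sigma)+O(\delta)$ on $\B$.

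\emph{Step 3: the polynomials $\ell$, $b_1$ and $b_2$.}
If $\os=1$, put $\ell=b_1=0$. Otherwise define $\ell^*$ by
\[\Phi(g/\sigma)=\tfrac12(1+\ell^*)\,\Phi(g/\os)+\tfrac12(1-\ell^*)\,\Phi(g).\]
Since $\Phi(g/\sigma')-\Phi(g/\sigma'')=g\,(1/\sigma'-1/\sigma'')\,V(\sigma',\sigma'')$, we have
\[\frac{1+\ell^*}2=\frac{(1/\sigma-1)\,V(\sigma,1)}{(1/\os-1)\,V(\os,1)},\qquad
\frac{1-\ell^*}2=\frac{(1/\os-1/\sigma)\,V(\os,\sigma)}{(1/\os-1)\,V(\os,1)}.\]
So $\ell^*$ is tame, and $1-(\ell^*)^2$ is $(\sigma-\os)(1-\sigma)$ times the square of a tame function. Let $\ell$ and $\zeta_1$ approximate these two tame functions. Then $p_2:=1-\ell^2-(\sigma-\os)(1-\sigma)\zeta_1^2$ has degree at most $2k^4+2$, and $|p_2|\leq\delta$ on $\B$. Take $b_1:=p_2^\sharp$.

In both cases $G+\ell D=\Phi(g/\sigma)+O(\delta)$ on $\B$. Moreover $\Phi(g/\sigma)-\Phi((g-a)/\sigma)=aU$. Let $\zeta_2$ approximate $\sqrt U$. Then $p_3:=G+\ell D-a\zeta_2^2-\T h$ has degree at most $7k^9$, and $|p_3|\leq\delta$ on $\B$. Take $b_2:=p_3^\sharp$, so that
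\[G+\ell D+b_2-\T h=a\zeta_2^2+(p_3^\sharp+p_3).\]
This belongs to $Q_d(\A)$, because either $a$ is the constant $0$ or $a=(a^2+a(\bar a-a))/\bar a$.\qed

\subsection{Proof of Lemma \ref{key}}\label{proof-key}
Let $\Delta_1:=R-|D|=\Pi_1I_{\Pi_1}$. Since $P=|D|+\Delta$, the inequality to prove reads
\begin{equation}\label{goal}
\Delta_1^2\leq2R\Delta\quad\mbox{on }[-1,1].
\end{equation}

\emph{Case 1: $|s|\geq\sqrt2\,s_{J+1}$.}
Each factor of $q_0$ is at most $-1$, the number $J$ is even, and $s_{J+1}/s_1\to\infty$. So $q_0(s)\to+\infty$ uniformly. Hence $\Pi_1=\varpi^2q^2/q_0\geq0$, and $R\geq\Delta_1\geq0$. If also $|s|\leq1$, then (\ref{size}) gives $\Delta_1\leq C\Delta/q_0\leq\Delta$. This implies (\ref{goal}).

\emph{Case 2: $|s|\leq\sqrt2\,s_{J+1}$.}
Now each factor of $q_1$ lies in $[-1,1]$, so $|q_1|\leq1$. By Lemma \ref{gegen}(c), $|s|\leq\sqrt d/N$ and $|q|\leq C$. Also $u(s)/u(0)\to1$ uniformly, because $L|s|\leq L/\sqrt n$. Put $z:=N|s|$. Then
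\[\Delta_1^2\leq\Delta\,\frac{u(0)}N\,\frac{j_{\Pi_1}(z)^2}{j_\Pi(z)},\qquad
R=\frac{u(0)}N\Big(z\,\frac{u(s)}{u(0)}+\Pi_1(s)\,j_{\Pi_1}(z)\Big).\]
So both (\ref{goal}) and $R\geq0$ follow from
\begin{equation}\label{scaled}
2\Big(z\,\frac{u(s)}{u(0)}+\Pi_1(s)\,j_{\Pi_1}(z)\Big)\geq\frac{j_{\Pi_1}(z)^2}{j_\Pi(z)}.
\end{equation}
By Lemma \ref{limit}, the right side and the term $\Pi_1j_{\Pi_1}$ are bounded. Hence (\ref{scaled}) holds for $z\geq z_0$, a constant. On $[0,z_0]$ the two sides converge uniformly, to $2(z+j_1(z)\cos z)$ and $j_1(z)^2/j_2(z)$. It thus suffices to show that for all $z\geq0$,
\begin{equation}\label{two}
j_1(z)^2<2j_2(z)\qquad\mbox{and}\qquad z+j_1(z)\cos z\geq1.
\end{equation}

For $z>0$, use $z/(y^2+z^2)=\int_0^\infty e^{-z\beta}\cos(y\beta)\,d\beta$ and the Fourier transform of $\sech$. This gives
\[1-j_1(z)=z\int_0^\infty e^{-z\beta}\sech(\pi\beta/2)\,d\beta.\]
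So $j_1(z)=\mathbb E\,e^{-zZ}$, where $Z\geq0$ has tail function $\sech(\pi\beta/2)$ and mean $1$. By Cauchy--Schwarz, and since $\cosh2y>\cosh^2y$ for $y\neq0$,
\[j_1(z)^2\leq j_1(2z)=\frac2\pi\int_\R\frac{y^2}{y^2+z^2}\sech2y\,dy<2j_2(z).\]
By Jensen's inequality, $e^{-z}\leq j_1(z)\leq1$. On $[0,\pi/2]$ the function $e^{-z}\cos z$ is convex, so $j_1(z)\cos z\geq e^{-z}\cos z\geq1-z$. For $z\geq\pi/2$ one has $z+j_1(z)\cos z\geq z-|\cos z|\geq\pi/2$. This proves (\ref{two}).\qed

\end{document}
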